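# The logistic queue model: a characterization by lossless aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A digital twin of a communication network receives its traffic as a few counters per time slot. We ask for which fluid queue models finitely many counters, depending continuously on the inflow, determine exactly the final queue of a slot from the initial one. We consider infinite buffers, unrestricted inflow rates $x$, and outflows $Y(x,q)\in[0,\mu]$ that tend to $\mu$ as the queue $q$ grows and are, in $q$, the sum of a nondecreasing and a Lipschitz function. We prove that lossless aggregation is possible if and only if $Y=\mu-c(x)e^{-\alpha q}$, and that the least number of counters is then two or three. In particular, the logistic queue model of Coltraro, Ruiz and Velasco is the only such model whose outflow tends to $\min\{x,\mu\}$ as the queue empties. We also solve the problem for feedforward networks with Lipschitz, unreflected dynamics and external traffic allowed at every node. There the answer includes an integrality condition on the routing proportions. Finally, for three standard models and for a logistic queue feeding a slower one, we determine up to constant factors the number of counters needed for a given accuracy.

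## 1. Introduction

A digital twin (DT) has to predict the queues of a network much faster than a packet simulator can. Two simplifications make this possible. First, packets are replaced by a fluid, so that a queue with inflow $X$ obeys

$$q'(t)=X(t)-Y(X(t),q(t)). \tag{1}$$

Second, the inflow is aggregated: time is cut into slots, and only a summary of each slot is kept.

Coltraro, Ruiz and Velasco [1] study the *logistic queue model*, in which a server of capacity $\mu$ has the outflow

$$Y(x,q)=\mu-(\mu-x)^+e^{-\alpha q}. \tag{2}$$

This function is smooth in $q$, equals $\min\{x,\mu\}$ at $q=0$, and tends to $\mu$ as $q\to\infty$. Many functions have these properties, so the exponential looks like a mere convenience. The same authors keep one count per slot and treat the resulting error as unavoidable [1, Section 6.2].

In this paper we connect the two simplifications by asking:

> *Which queue models can be aggregated without error, if we may keep finitely many counters per slot?*

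The counters must be computed from the traffic without knowing the initial queue. This is what one needs in order to process slots in parallel, or to replay a stored slot from a different state. The error is measured against the same model driven by the unaggregated traffic.

The answer is that the exponential is forced. In a broad class of models, the two limiting values above and lossless aggregation together imply formula (2).

## 2. Related work

Vickrey's point queue has an explicit solution [2, 3]. Its transition maps are max-plus affine, a structure that Greenberg, Lubachevsky and Mitrani [4] used for parallel simulation. The usual continuous alternatives are the two *relaxed point queues* $Y=\min\{\mu,x+\beta q\}$ and $Y=\min\{\mu,\beta q\}$ (see [3, equations (29)–(30)]), and the M/M/1 fluid approximation $Y=\mu q/(1+q)$ [5, 6].

The substitution $w=e^{\alpha q}$ is known to linearize an exponential drift. It underlies the generalized Brownian queues of O'Connell and Yor [7], and our explicit formulas adapt it. Our main concern is the converse. Other forms of solvability do not single out the exponential: O'Connell and Ortmann [8] show that product-form stationary laws persist for general drifts.

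The closest general result is Lie's theorem. A smooth system has a smooth superposition rule, locally and generically, exactly when its vector fields lie in a finite-dimensional Lie algebra [9, 10]. Lie also classified these algebras on the line. His theorem does not apply directly here, because our outflows may jump, our transition maps need not be invertible, and the rule that reads the counters is arbitrary. Our question is also an analogue for queues of the Pitman–Koopman–Darmois theorem on sufficient statistics [11].

We borrow three techniques: the Borsuk–Ulam bound of DeVore, Howard and Micchelli [12], the treatment of finite-dimensional spaces of translates by Anselone and Korevaar [13], and Krener's maximal-rank argument [14]. Integrality conditions of the kind we find are familiar from exponential systems of Toda type [15]. To our knowledge, the classifications and rates below are new.

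### 2.1. Contributions

1. We classify the single queues that can be aggregated without error, and find their least number of counters (Theorem 4.5). This characterizes the logistic model (Corollary 4.6).
2. We classify the aggregable feedforward networks with regular laws, when external traffic may enter at every node (Theorem 5.1).
3. We find the sharp cost of approximate aggregation for several other models (Theorems 6.2 and 6.3).

For a fixed slot length and a small error $\varepsilon$, the results are as follows.

| Model | Outflow for $q>0$ | Counters needed |
|---|---|---|
| Logistic queue | $\mu-(\mu-x)^+e^{-\alpha q}$ | $2$ |
| Point queue | $\mu$ | $2$ |
| M/M/1 approximation | $\mu q/(1+q)$ | $\Theta(\log^2(1/\varepsilon))$ |
| Relaxed point queues | $\min\{\mu,x+\beta q\}$, $\min\{\mu,\beta q\}$ | $\Theta(\varepsilon^{-1/2})$ |
| Logistic queue feeding a slower one | (2) at both nodes | $\Theta(\varepsilon^{-1/2})$ |

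### 2.2. Organization

Section 3 formulates the problem. Section 4 solves it for one queue, and Section 5 for networks. Section 6 treats approximate aggregation, and Section 7 concludes.

### 2.3. Notations

- *Slot length*: $h>0$, fixed throughout.
- *Model parameters*: $\mu,\alpha,\beta>0$ are fixed constants. In [1], $\alpha$ is calibrated from the mean inflow. Here it is chosen before the counters are taken.
- *State*: $q\in[0,\infty)^m$, with the maximum norm $|\cdot|$. We put $\Omega=(0,\infty)^m$.
- *Vector fields*: $\partial_v$ is the $v$-th coordinate field, $[f,g]=(Dg)f-(Df)g$, and $\Phi^*f=(D\Phi)^{-1}f\circ\Phi$.
- *Exponential polynomial*: a finite sum of terms $P(q)e^{\lambda\cdot q}$, with $P$ a polynomial and $\lambda\in\mathbb C^m$.
- *Constants*: $\gamma,C>0$ depend only on the system and on $h$, and may change from line to line.

## 3. Formulation of the aggregation problem

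**Definition 3.1 (Outflow law).** An *outflow law* of capacity $\mu$ is a function $Y:[0,\infty)\times(0,\infty)\to[0,\mu]$ such that, for every $x$:

1. $Y(x,\cdot)$ is the sum of a nondecreasing function and a Lipschitz function.
2. $Y(x,q)\to\mu$ as $q\to\infty$.

The law is *regular* if it extends to a Lipschitz function on $[0,\infty)^2$ with $Y(x,0)\le x$.

Equation (1) is reflected at $q=0$. At a jump of $Y(x,\cdot)$, the outflow may take any value between the one-sided limits. For a constant inflow $x$ this is a Lipschitz perturbation of a maximal monotone equation. It therefore has a unique solution, which is Lipschitz in the initial value [16, Chapter III]. Moreover $x-\mu\le q'\le x$.

Regular laws need no reflection. All the laws in the table are regular except the point queue.

A *feedforward network* has nodes $1,\dots,m$ with regular laws $Y_v$ of capacities $\mu_v$. For $u<v$, a proportion $p_{uv}\ge0$ of the outflow of $u$ goes to $v$. Under external rates $x\in[0,\infty)^m$,

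$$q_v'=x_v+\sum_{u<v}p_{uv}y_u-y_v,\qquad y_v=Y_v\Big(x_v+\sum_{u<v}p_{uv}y_u,\;q_v\Big). \tag{3}$$

A *system* is either such a network or a single queue with an arbitrary law. We write its equation as $q'=F_x(q)$. Each $F_x$ is bounded, and it is Lipschitz when the laws are regular.

An *inflow* $X$ is a finite sequence of pieces. Each piece is either a constant rate vector held for a time $t\ge0$, or an instantaneous *burst* that adds $t\ge0$ to one queue. We call $t$ the *length* of the piece, and the remaining data of the sequence its *pattern*. The *duration* of $X$ is the total time it takes. Its *transition map* $\Phi_X$ sends the initial state to the final one.

**Definition 3.2 (Aggregation error).** A set of $d$ *counters* is a map $S$ from inflows of duration $h$ to $\mathbb R^d$ that is continuous in the lengths for each fixed pattern. We put

$$E_d=\inf_{S,\Psi}\ \sup_{X,q}\ \big|\Phi_X(q)-\Psi(S(X),q)\big|,$$

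where $\Psi$ is an arbitrary function. The system is *aggregable* if $E_d=0$ for some $d$.

Some continuity is necessary, since otherwise the digits of one real number could encode the whole inflow. Bursts model packets. Remark 4.7 shows that the results do not depend on allowing them.

## 4. Mathematical properties of aggregable models

We show in turn that an aggregable system is smooth, that it generates a finite-dimensional Lie algebra, and that a single queue can then involve only one exponential. All our lower bounds rest on the following lemma.

**Lemma 4.1 (Antipodal inflows).** *Let $\theta$ range over the unit sphere of a $(d+1)$-dimensional normed space. Let $X_\theta$ be inflows with a common pattern, a common duration $h'\le h$, and lengths continuous in $\theta$. Write $\Phi_\theta$ for their transition maps and put $\Delta(\theta)=\sup_q|\Phi_\theta(q)-\Phi_{-\theta}(q)|$.*

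1. *If $E_d=0$, then $\Phi_\theta=\Phi_{-\theta}$ for some $\theta$.*
2. *If the laws are regular, then $E_d\ge\gamma\min_\theta\Delta(\theta)$.*

*Proof.* The function $\Delta$ is lower semicontinuous, so its minimum is attained. Suppose first that $h'=h$. For any $S$, the Borsuk–Ulam theorem gives a $\theta$ with $S(X_\theta)=S(X_{-\theta})$. Hence $E_d\ge\frac12\min\Delta$.

If $h'<h$, we complete the inflows with a piece of rate zero. For regular laws we put it at the end. By Gronwall's inequality, it multiplies distances by at least $e^{-Lh}$, where $L$ is the Lipschitz constant of $F_0$. For a single queue with an arbitrary law we put it at the beginning. Its transition map is continuous, unbounded and fixes $0$. It is therefore onto $[0,\infty)$, and $\Delta$ is unchanged. ∎

**Proposition 4.2 (Smoothness).** *In an aggregable system, the components of every $F_x$ are exponential polynomials on $\Omega$.*

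*Proof.* Let $E_d=0$ and $F=F_x$. Take a chain $0=a_0\le a_1\le\dots\le a_{d+2}$ in $\mathbb R^m$, ordered coordinatewise. Let $\theta\in\mathbb R^{d+2}$ satisfy $\sum\theta_j=0$ and $|\theta|=1$, and let $\eta>0$ be small. For $j=1,\dots,d+2$, add $a_j-a_{j-1}$ by bursts and then hold the rate $x$ for a time $\eta(1+\theta_j)$.

During the $j$-th wait, the state is within $O(\eta)$ of $q+a_j$. So, if $q\in\Omega$ and $F$ is continuous at all the points $q+a_j$,

$$\Phi_\theta(q)-\Phi_{-\theta}(q)=2\eta\sum_j\theta_jF(q+a_j)+o(\eta), \tag{4}$$

uniformly in $\theta$. This excludes at most countably many $q$. By Lemma 4.1, the left side vanishes identically for some $\theta=\theta(\eta)$. A limit point as $\eta\to0$ satisfies $\sum_j\theta_jF(\cdot+a_j)=0$ almost everywhere. Thus the translates of $F$ along any chain span a subspace of $L^\infty(\Omega)$ of dimension at most $d+1$.

Fix $\epsilon>0$ and choose a finite chain in $[0,\epsilon)^m$ for which this dimension is largest. Let $U$ be the open box between its last point and $(\epsilon,\dots,\epsilon)$. Any $a\in U$ can be appended to the chain, so $V=\operatorname{span}\{F(\cdot+a):a\in U\}$ is finite-dimensional.

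For $\rho\in C_c^\infty(U)$, the function $F_\rho=\int\rho(a)F(\cdot+a)\,da$ is smooth, belongs to $V$, and satisfies $\partial_vF_\rho=-F_{\partial_v\rho}$. These functions form a subspace that is dense in $V$ for local $L^1$ convergence, so they form all of $V$. Hence $V$ is a finite-dimensional space of smooth functions closed under differentiation. Its elements are annihilated by a nonzero polynomial in each $\partial_v$, and so they are exponential polynomials.

It follows that $F$ agrees almost everywhere on $(\epsilon,\infty)^m$ with an exponential polynomial. By analyticity, the latter does not depend on $\epsilon$. They agree everywhere, because $F$ is either continuous or a function of one variable that lies between its one-sided limits. ∎

**Proposition 4.3 (Finite dimension).** *In an aggregable system, the fields $\partial_1,\dots,\partial_m$ and all the $F_x$ generate a finite-dimensional Lie algebra $\mathfrak g$ on $\Omega$.*

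*Proof.* Let $E_d=0$. We take initial states in $\Omega'=(h\max_v\mu_v,\infty)^m$, so that trajectories stay in $\Omega$. Each piece of an inflow then acts as the flow of one of the generators.

Let $X$ have generators $f_1,\dots,f_k$, positive lengths $t=(t_1,\dots,t_k)$ and duration less than $h$. If $\Phi_j$ is the transition map of its first $j$ pieces, the chain rule gives

$$\partial_{t_j}\Phi_X=D\Phi_X\cdot\Phi_j^*f_j .$$

Let $V(X)$ be the span of the fields $\Phi_j^*f_j$ on $\Omega'$. We claim that $\dim V(X)\le d+1$. Otherwise there is a $(d+1)$-dimensional space of variations $\theta$ of the lengths that preserve the duration, on which $\theta\mapsto\sum\theta_j\Phi_j^*f_j$ is injective. Apply Lemma 4.1 to the lengths $t+\eta\theta$, divide by $\eta$ and let $\eta\to0$. We get a unit vector with $\sum\theta_j\Phi_j^*f_j=0$, a contradiction.

Now choose $X$ with $\dim V(X)$ maximal. Append pieces with generators $g_1,\dots,g_r$, flows $\phi^1,\dots,\phi^r$ and small lengths $s_1,\dots,s_r>0$. By maximality,

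$$\Phi_X^*(\phi^1_{s_1})^*\cdots(\phi^r_{s_r})^*g_r\in V(X).$$

Differentiating in $s_1,\dots,s_{r-1}$ and letting $s\to0$ gives $\Phi_X^*[g_1,[g_2,\dots,[g_{r-1},g_r]\dots]]\in V(X)$. So $\Phi_X^*$ maps $\mathfrak g$ into $V(X)$. This map is injective, because the elements of $\mathfrak g$ are analytic and $\Phi_X(\Omega')$ is open. ∎

The next lemma is a case of Lie's classification on the line. We include its short proof.

**Lemma 4.4 (One exponential).** *Let $\mathfrak h$ be a finite-dimensional space of smooth real functions on $(0,\infty)$ that contains $1$ and is closed under $[f,g]=fg'-f'g$. There is an $\alpha>0$ such that every $f\in\mathfrak h$ tending to $0$ at infinity is a multiple of $e^{-\alpha q}$.*

*Proof.* Since $[1,f]=f'$, the space $\mathfrak h$ consists of exponential polynomials. Such a function tends to $0$ exactly when all its exponents have negative real part. These elements therefore form a subspace closed under differentiation and brackets, which we may assume nonzero. Its complexification has a basis $q^ke^{\lambda q}$, $0\le k<k_\lambda$, where $\lambda$ runs over a finite set closed under conjugation.

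Let $\nu$ be an exponent with least real part. For any other exponent $\lambda$, the bracket $[e^{\lambda q},e^{\nu q}]=(\nu-\lambda)e^{(\lambda+\nu)q}$ would have an exponent with smaller real part. So $\nu$ is the only exponent, and it is real. Finally $k_\nu=1$, because $[e^{\nu q},qe^{\nu q}]=e^{2\nu q}$. ∎

**Theorem 4.5 (Classification of single queues).** *A queue with an outflow law $Y$ is aggregable if and only if*

$$Y(x,q)=\mu-c(x)e^{-\alpha q} \tag{5}$$

*for some $\alpha>0$ and some $c:[0,\infty)\to[0,\mu]$. The least $d$ with $E_d=0$ is two if $c\equiv0$ or if $c(x)\ge\mu-x$ for all $x$, and it is three otherwise. In each case some set of that many counters has zero error.*

*Proof.* If the queue is aggregable, then $\mathfrak g$ contains $1$ and all the functions $F_x-(x-\mu)=\mu-Y(x,\cdot)$. These tend to $0$, so Proposition 4.3 and Lemma 4.4 give (5).

Conversely, assume (5). Let $N(t)$ be the volume received up to time $t$ minus $\mu t$, let $X(t)$ be the rate at time $t$, and put

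$$B(t)=\alpha\int_0^te^{-\alpha N(s)}c(X(s))\,ds,\qquad M=\max\Big\{1,\ \sup_{t\le h}\big(e^{-\alpha N(t)}-B(t)\big)\Big\}.$$

By (1), the function $e^{\alpha(q(t)-N(t))}-B(t)$ is continuous and nondecreasing, and it increases only through the reflection at $q=0$. It is at least $e^{-\alpha N}-B$, with equality exactly when $q=0$. It is therefore the larger of its initial value and the running supremum of $e^{-\alpha N}-B$. This gives

$$\Phi_X(q)=N(h)+\frac1\alpha\log\Big(B(h)+\max\{e^{\alpha q},M\}\Big). \tag{6}$$

So the three counters $N(h),B(h),M$ have zero error. If $c\equiv0$, then $B=0$. If $c(x)\ge\mu-x$ for all $x$, then $e^{-\alpha N}-B$ is nonincreasing and $M=1$. In these two cases two counters suffice.

It remains to prove minimality. By Lemma 4.1, $E_{k-1}>0$ whenever an open $k$-parameter family of inflows has pairwise distinct transition maps.

1. If $c\equiv0$, take a burst $u_1<\mu h$, rate $0$ for time $h$, and a burst $u_2$. The map $(q+u_1-\mu h)^++u_2$ determines $(u_1,u_2)$, so $E_1>0$.
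2. If $c(x')>0$ for some $x'$, take a burst $u_1>\mu h$, rate $x'$ for time $h/2$, and a burst $u_2$. On $w=e^{\alpha q}$ this acts as $w\mapsto e^{\alpha u_2}(ae^{\alpha u_1}w+b)$, with fixed $a,b>0$. Again $E_1>0$.
3. Suppose in addition that $c(x)<\mu-x$ for some $x$. Holding the rate $x$ for time $h/2$ sends an interval $[0,r]$, $r>0$, to $0$, and is strictly increasing beyond $r$. Take a burst $u_0<r$, then this piece, then the inflow of case 2. The transition map is constant exactly on $[0,r-u_0]$, which determines $u_0$. The first two pieces map onto $[0,\infty)$, so $u_1$ and $u_2$ are determined as well. Hence $E_2>0$. ∎

**Corollary 4.6 (Uniqueness of the logistic model).** *Let $Y$ be an outflow law with $Y(x,0^+)=\min\{x,\mu\}$ for all $x$. The queue is aggregable if and only if $Y$ is the logistic law (2) for some $\alpha>0$. It then needs exactly two counters.*

*Proof.* Letting $q\to0$ in (5) gives $c(x)=(\mu-x)^+$. ∎

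**Remark 4.7.** All our lower bounds remain valid if bursts are forbidden. In the proof of Lemma 4.1, first complete the inflows to duration $h$. Then replace each burst $t$ by a rate $R$ held for time $t/R$, and shrink the other pieces by a common factor to restore the duration. As $R\to\infty$ the transition maps converge uniformly in $\theta$ and $q$, so the bounds of the lemma persist.

**Remark 4.8.** The two logistic counters can be updated online. Consecutive slots with counters $(N_1,B_1)$ and $(N_2,B_2)$ merge into $(N_1+N_2,\;B_1+e^{-\alpha N_1}B_2)$.

## 5. Extension to networks

We call a node $v$ *interior* if $p_{uv}>0$ for some $u$, and an *entry node* otherwise.

**Theorem 5.1 (Classification of networks).** *Consider a feedforward network with regular laws, in which external traffic may enter at every node. It is aggregable if and only if there are $\alpha_1,\dots,\alpha_m>0$ such that:*

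1. *Every entry node has a law $Y_v=\mu_v-c_v(x)e^{-\alpha_vq}$.*
2. *Every interior node has the law $Y_v=\mu_v(1-e^{-\alpha_vq})$.*
3. *Every number $n_{uv}=p_{uv}\alpha_v/\alpha_u$ is an integer.*

*In that case some finite set of counters has zero error.*

*Proof.* Write $s_v=\mu_v-y_v$ for the unused capacity, and put $b_v=\partial_v-\sum_{w>v}p_{vw}\partial_w$. By (3), $F_x$ is a constant field plus $\sum_vs_vb_v$.

Assume that the network is aggregable. An entry node is by itself an aggregable queue, so property 1 follows from Theorem 4.5. Regularity gives $c_v(0)=\mu_v$.

We prove property 2 by induction. Let $v$ be interior. The nodes $1,\dots,v$ form an aggregable network, so we may discard the others. Set the external rates of the nodes $u<v$ to zero. Then $y_u=\mu_u(1-e^{-\alpha_uq_u})$ for all of them.

Fix $q_v>0$, put $g=Y_v(\cdot,q_v)$ and $\nu=\sum_up_{uv}\mu_u>0$, and take $q_u=r/\alpha_u$ for all $u<v$. By Proposition 4.2, for every external rate $\xi\ge0$ at $v$, the function

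$$r\mapsto g(\xi+\nu-\nu e^{-r}),\qquad r>0,$$

is an exponential polynomial. Hence $g$ is analytic on every interval $(\xi,\xi+\nu)$, and so on $(0,\infty)$.

In particular $g$ is analytic at $\nu$, so $g(\nu-\nu e^{-r})=\sum_kg_ke^{-kr}$ for large $r$. Some nonzero polynomial $P(d/dr)$ annihilates this function, and thus $P(-k)g_k=0$ for all $k$. Only finitely many $g_k$ are nonzero, so $g$ is a polynomial. Being bounded, it is constant.

Therefore $s_v$ depends only on $q_v$. It is an exponential polynomial tending to $0$, and so is $s_v'$. Moreover $[\partial_v,F_0]=s_v'(q_v)\partial_v$. Lemma 4.4, applied to $\{f:f(q_v)\partial_v\in\mathfrak g\}$, shows that $s_v'$ is a multiple of some $e^{-\alpha_vq}$. Since $s_v(0)=\mu_v$ and $s_v(\infty)=0$, property 2 follows.

For property 3 we return to the whole network. Put $G_v=e^{-\alpha_vq_v}b_v$. Then $[\partial_v,F_0]=-\alpha_v\mu_vG_v$, so $G_v\in\mathfrak g$. For $u<v$ we have $b_vq_u=0$, $b_uq_u=1$ and $b_uq_v=-p_{uv}$. By induction on $k$,

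$$(\operatorname{ad}G_u)^kG_v=\prod_{j=0}^{k-1}(p_{uv}\alpha_v-j\alpha_u)\cdot e^{-k\alpha_uq_u}G_v .$$

The fields $e^{-k\alpha_uq_u}G_v$ are linearly independent. By Proposition 4.3 one of the factors must vanish, which is property 3.

Conversely, assume properties 1–3. Put $\ell_v(t)=\int_0^ts_v$, and let $N_v(t)$ be the external volume received by $v$ plus $(\sum_up_{uv}\mu_u-\mu_v)t$. Then

$$q_v(t)=q_v(0)+N_v(t)+\ell_v(t)-\sum_{u<v}p_{uv}\ell_u(t). \tag{7}$$

With $W_v=e^{\alpha_v\ell_v}$ and $z_v=e^{-\alpha_vq_v(0)}$, we obtain

$$W_v(t)=1+\alpha_vz_v\int_0^tk_v(s)\,e^{-\alpha_vN_v(s)}\prod_{u<v}W_u(s)^{n_{uv}}\,ds. \tag{8}$$

Here $k_v=s_ve^{\alpha_vq_v}$ equals $c_v(X_v(s))$ at entry nodes and $\mu_v$ at interior nodes, so it does not depend on the initial state. By induction, $W_v(t)$ is a polynomial in $z_1,\dots,z_v$ whose degree is bounded independently of the inflow. Its coefficients are continuous in the lengths. By (7), the coefficients of the $W_v(h)$ and the numbers $N_v(h)$ are counters with zero error. ∎

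**Remark 5.2.** A network with a logistic queue at an interior node is therefore never aggregable. The theorem also says how to build a DT that is. Keep the logistic law at the entry nodes, use $\mu_v(1-e^{-\alpha_vq})$ inside, and choose the $\alpha_v$ successively so that property 3 holds. This is always possible when the proportions are rational. The price is that an interior node keeps a standing queue under any constant positive load.

**Example 5.3.** Let four logistic access nodes send all their outflow to a core node, as in the first stage of the DT in [1, Section 8], without its buffer limit and priorities. Give the core the exponential law and use one value of $\alpha$ throughout. Then (7)–(8) give zero error with $25$ counters: five numbers $N_v(h)$, one coefficient for each access node, and sixteen for the core. If one access node sends only half of its outflow to the core, no finite number of counters is exact. Doubling the $\alpha$ of the core makes the network aggregable again.

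## 6. Performance of approximate aggregation

We now determine how fast $E_d$ decreases for several models that are not aggregable.

### 6.1. Models with a corner

**Proposition 6.1 (Corners).** *Let the laws be regular and put $F=F_0$. Suppose that, near some $q^*\in\Omega$, the field $F$ is $C^2$ on each of the closed half-spaces $q_1\le q_1^*$ and $q_1\ge q_1^*$. If the jump $J$ of $\partial_1F$ at $q^*$ is nonzero, then $E_d\ge\gamma d^{-2}$.*

*Proof.* Let $K$ bound $|F|$. Let $n=d+1$, let $\sigma\in(0,h)$ be a small constant, and put $\tau=\sigma/n$. Implied constants below do not depend on $\sigma$, $n$ or $\theta$. We call $((j-1)\tau,j\tau)$ the $j$-th cell.

For $\theta\in\mathbb R^n$ with $|\theta|=1$, let $X_\theta$ have duration $\sigma$, rate zero, and the following bursts at node 1:

- a large burst $8K\tau$ at each time $j\tau$, for $0\le j\le n$;
- a small burst $K\tau$ at each time $(j-\frac12+\frac14\theta_j)\tau$, for $1\le j\le n$.

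Let $\delta(t)$ be the difference between the volumes delivered by $X_\theta$ and $X_{-\theta}$ up to time $t$. Then $|\delta|\le K\tau$. On the $j$-th cell, $\delta$ has constant sign and integral $-\frac12K\theta_j\tau^2$.

Let $q^\pm$ be the two trajectories from a common initial state, and put $\zeta=q^+-q^--\delta\mathbf e_1$. This function is continuous and satisfies $\zeta'=F(q^+)-F(q^-)$. For small $\sigma$, Gronwall's inequality gives $|q^+-q^-|\le2K\tau$.

For each $j\in\{0,\dots,n\}$, choose an initial state $q^*-r_j\mathbf e_1$ such that $q_1^+=q_1^*-4K\tau$ just before the large burst at $j\tau$. The intermediate value theorem provides such an $r_j\in[0,20K\sigma]$. Both trajectories then stay within $O(\sigma)$ of $q^*$. Within a cell, $q_1^+$ falls by at most $K\tau$ and rises by at most $2K\tau$. Hence both trajectories satisfy $q_1<q_1^*$ before that burst and $q_1>q_1^*$ after it.

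We may therefore write $\zeta'=A_j(t)(\zeta+\delta\mathbf e_1)$, where $A_j(t)$ is the mean of $DF$ on the segment from $q^-(t)$ to $q^+(t)$. Let $U_j(t)=I+O(\sigma)$ be the propagator of $A_j$ from $t$ to $\sigma$. The two final states differ by

$$Z_j=\int_0^\sigma U_j(t)A_j(t)\,\mathbf e_1\,\delta(t)\,dt .$$

Pick $i$ with $|\theta_i|=1$ and compare the choices $j=i-1$ and $j=i$. Just before time $i\tau$, their values of $q_1^+$ differ by at most $10K\tau$. Node 1 is not affected by the others, so Gronwall's inequality backwards in time gives $r_i-r_{i-1}=O(\tau)$. Corresponding trajectories are thus $O(\tau)$ apart at all times.

Outside the $i$-th cell they lie on the same side of the corner, so $A_{i-1}-A_i=O(\tau)$. Inside it, $(A_{i-1}-A_i)\mathbf e_1=J+O(\sigma)$. Also $U_{i-1}-U_i=O(\tau)$, since $\int_0^\sigma|A_{i-1}-A_i|=O(\tau)$. Using $\int_0^\sigma|\delta|\le K\sigma\tau$, we get

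$$Z_{i-1}-Z_i=\pm\tfrac12K\tau^2J+O(\sigma\tau^2).$$

For a sufficiently small fixed $\sigma$, one of $Z_{i-1},Z_i$ has norm at least $K|J|\tau^2/8$. Lemma 4.1 concludes the proof. ∎

**Theorem 6.2 (Quadratic rate).** *For $d\ge4$ we have $\gamma d^{-2}\le E_d\le Cd^{-2}$ in each of the following systems:*

1. *The relaxed point queues $Y=\min\{\mu,x+\beta q\}$ and $Y=\min\{\mu,\beta q\}$.*
2. *Two logistic queues in series, with $p_{12}=1$ and $\mu_2<\mu_1$.*

*Proof.* The lower bounds follow from Proposition 6.1. The corner is at $q=\mu/\beta$ in case 1, and at $\mu_1(1-e^{-\alpha_1q_1})=\mu_2$ in case 2.

For the upper bounds we sample a Moreau envelope. Let $f$ be convex and $L$-Lipschitz on $[0,K]$. Take $n$ points $\xi_k$ such that every point of $[-L,K+L]$ is within $O(1/n)$ of one of them, and put

$$m_k=\min_{r\in[0,K]}\Big(f(r)+\tfrac12(r-\xi_k)^2\Big),\qquad \hat f(q)=\max_k\Big(m_k-\tfrac12(q-\xi_k)^2\Big).$$

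The $m_k$ are continuous in $f$ for the uniform norm, and $\hat f\le f$. If $p\in[-L,L]$ is a subgradient of $f$ at $q$, then

$$m_k-\tfrac12(q-\xi_k)^2\ge f(q)-\tfrac12(\xi_k-q-p)^2 .$$

Hence $0\le f-\hat f\le O(n^{-2})$. The same accuracy is obtained for Lipschitz functions that become convex after adding a fixed quadratic.

In case 1, each $F_x$ is convex and nonincreasing. Small Euler steps are then convex, nondecreasing and $1$-Lipschitz, and so $\Phi_X$ has these properties too. Beyond $K=\mu/\beta+\mu h$ we have $\Phi_X(q)=\Phi_X(K)+q-K$. It suffices to apply the construction to $\Phi_X$ on $[0,K]$.

In case 2, equations (7) and (8) still hold, now with $k_2=(\mu_2-\mu_1-X_2+s_1)^+$. We have $W_1=1+B(t)z_1$ and $s_1=B'(t)z_1/(\alpha_1W_1)$, where $B$ is the function of Theorem 4.5 for node 1. Thus $W_2(h)=1+z_2f(z_1)$, with

$$f(z_1)=\alpha_2\int_0^he^{-\alpha_2N_2}\,W_1^{\alpha_2/\alpha_1}\,(\mu_2-\mu_1-X_2+s_1)^+\,dt .$$

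Since $N_1\ge-\mu_1h$ and $N_2\ge0$, the functions $B$, $B'$ and $e^{-\alpha_2N_2}$ are bounded independently of the inflow. The integrand vanishes when $X_2\ge\mu_2$. Otherwise it is the positive part of a function of $z_1\in[0,1]$ with uniformly bounded $C^2$ norm. So $f$ is uniformly Lipschitz, and convex after adding a fixed quadratic.

We store $N_1(h)$, $N_2(h)$, $B(h)$ and $d-3$ numbers $m_k$ for $f$, and use the positive part of the resulting approximation. As $\log(1+\cdot)$ is $1$-Lipschitz on $[0,\infty)$, the error in (7) is $O(d^{-2})$. ∎

Proposition 6.1 also applies to the extension with $k\ge2$ servers in [1, Section 5.3], whose outflow has a corner at $q=k-1$.

### 6.2. The M/M/1 approximation

**Theorem 6.3 (Root-exponential rate).** *For $Y=\mu q/(1+q)$ and all $d\ge1$,*

$$e^{-C\sqrt d}\le E_d\le Ce^{-\gamma\sqrt d}.$$

*Proof.* In the variable $w=1+q$, the equation is $w'=x-\mu+\mu/w$.

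For the lower bound, put $n=d+2$ and $w_j=e^{j/\sqrt n}$ for $1\le j\le n$. This spacing is Newman's [17]. We use the inflows in (4), with $x=0$ and $a_j=w_j$. Since $F_0$ is bounded and Lipschitz,

$$\Phi_\theta(w_i-1)-\Phi_{-\theta}(w_i-1)=2\eta\mu\sum_j\frac{\theta_j}{w_i+w_j}+O(n^2\eta^2).$$

The inverse of the Cauchy matrix $\big(1/(w_i+w_j)\big)$ has the entries

$$\frac{4w_iw_j}{w_i+w_j}P_iP_j,\qquad P_i=\prod_{k\ne i}\frac{w_i+w_k}{w_i-w_k}.$$

Here $w_i\le e^{\sqrt n}$ and $\log|P_i|\le2\sqrt n\int_0^\infty\log\coth(s/2)\,ds=O(\sqrt n)$. So for every $\theta$ with $|\theta|=1$, one of the sums above has modulus at least $e^{-C\sqrt n}$. Take $\eta=e^{-C'\sqrt n}$ with $C'$ large and apply Lemma 4.1.

For the upper bound, write $\Phi_X(q)=q+N(h)+H(1+q)$, where $H(w_0)=\int_0^h\mu/w(t)\,dt$ along the trajectory from $w_0$. Put $\kappa=1/(1+\mu h)$. For real $w_0\ge1$ we have $w(t)\ge\max\{1,w_0-\mu h\}\ge\kappa w_0$. In particular $0\le H(w_0)\le C/w_0$.

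Let $\tilde w$ be a complex solution. As long as $|\tilde w-w|\le w/2$, the difference grows at exponential rate at most $2\mu$. With $\delta=\kappa e^{-2\mu h}/4$, it follows that $H$ is holomorphic and bounded by $2\mu h$ on the disc of center $w_0$ and radius $\delta w_0$.

Cover $[1,2^k]$ by $O(k)$ intervals $[w_0,(1+\delta/4)w_0]$, and store $N(h)$ and $k$ values of $H$ in each interval. By Hermite's remainder formula, polynomial interpolation recovers $H$ on each interval with error $O(3^{-k})$. Beyond $2^k$ we replace $H$ by $0$. Thus $O(k^2)$ counters give an error $O(2^{-k})$. ∎

## 7. Conclusions

Among outflow laws that tend to $\min\{x,\mu\}$ as the queue empties, the logistic law is the only one that can be aggregated without error. It needs just one counter besides the traffic volume. This gives a reason for its exponential form.

The property does not survive the connection of logistic queues: a logistic queue feeding a slower one already needs $\Theta(\varepsilon^{-1/2})$ counters for accuracy $\varepsilon$. In feedforward networks with regular laws and external traffic at every node, lossless aggregation requires the pure exponential law at interior nodes and integer values of $p_{uv}\alpha_v/\alpha_u$.

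We have not treated finite buffers, priorities or networks with feedback. We also do not know whether $E_d$ can decrease faster than every exponential for a single queue that is not aggregable.
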